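# Pessimism Is Nearly Optimal for Every Crowd of Sleeping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic sleeping experts problem, the regret can be linear once the number of experts $K$ reaches the horizon $T$. Lunghi et al. (2026) found an availability schedule that escapes this barrier: if experts arrive one at a time and stay, a pessimistic policy has regret $\widetilde{\mathcal O}(T^{2/3})$. We determine the minimax regret of *every* schedule, up to logarithmic factors, through a combinatorial parameter that we call the staircase number. We show that pessimism attains it on all schedules at once, without knowing which one it faces, while greedy and optimistic policies lose a polynomial factor. We then determine the price of not knowing the schedule. For $T\le K\le \exp(T^{2/5})$, the best ratio to the known-schedule minimax regret that a single policy can guarantee is $\log T+\sqrt{\log K}$, up to powers of $\log\log K$. The standard lower confidence bound misses this ratio. We attain it with a polynomial-time policy in which experts that were passed over earn credit, which they spend to reduce their pessimistic penalty.

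## 1. Introduction

In the *sleeping experts* problem (Kleinberg et al., 2010), a learner repeatedly follows one of the currently awake experts and competes with their best ordering. We call the sequence of awake sets the *schedule*. The classical theory takes the worst case over schedules. It gives regret of order $\sqrt{KT}$ up to logarithms, which says nothing about a crowd of $K\ge T$ experts.

Lunghi et al. (2026) showed that this worst case hides learnable problems. In their *Awakening Crowd of Experts* (ACE) problem, one expert arrives per round and none leaves. With stochastic rewards the minimax regret is $\widetilde\Theta(T^{2/3})$, and it is attained by following the largest *lower* confidence bound.

Their result raises two questions. Which crowds can be learned, and at what rate? And is pessimism a device for nested schedules, or the right principle in general? Their $T^{2/3}$ bound charges the best expert of a round to a later round in which it is still awake, so it does not survive departures. We answer both questions for stochastic rewards, with no assumption on the schedule.

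### 1.1. Motivating Applications

Lunghi et al. (2026) motivate ACE with platforms that promote user-generated content. On such platforms, content also expires, gets deleted, or is relevant only to certain queries. The resulting schedule belongs to no convenient family, and the platform does not know it in advance. The useful guarantee is therefore that one policy does almost as well as a policy designed for the schedule that actually occurs.

### 1.2. Summary of Contributions and Techniques

Let $V(S)$ be the minimax regret of a learner who knows the whole schedule $S$ in advance.

#### 1.2.1. The Regret of Every Schedule

We define the *staircase number* $\Gamma(S)$ and prove that $V(S)=\widetilde\Theta(\Gamma(S))$ for every $S$. We also prove that the pessimistic policy has regret $\mathcal O(\sqrt{\log(KT)}\,\log T)\cdot V(S)$ on every $S$, with no additive term (Theorems 3.1 and 3.2). New rates follow by counting. For example, if one expert arrives per round and lives for $W$ rounds, the regret is $\widetilde\Theta(T/W^{1/3})$.

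The main tool is a *planting lemma*. It turns any instance on which pessimism does badly into a distribution over instances on which every policy does badly.

#### 1.2.2. The Price of Not Knowing the Schedule

We give a policy whose regret on every schedule is

$$\mathcal O\Big(\big(\log T+\sqrt{\log K}\big)\,(\log\log (KT))^3\Big)\cdot V(S),$$

and show that both terms are unavoidable up to doubly logarithmic factors (Proposition 4.1 and Theorem 4.2). For $K=T$ the optimal ratio is $(\log T)^{1+o(1)}$, whereas the standard lower confidence bound has ratio $(\log T)^{3/2+o(1)}$.

### 1.3. Related Works

The closest works are Kleinberg et al. (2010), on the worst schedule, and Lunghi et al. (2026), on nested schedules. For adversarial rewards and experts that only leave, Shayestehmanesh et al. (2019) show that knowing the order of departures saves a logarithmic factor in the worst-case rate. Our comparison is made schedule by schedule.

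Pessimism is well studied in offline learning. Rashidinejad et al. (2021) and Li et al. (2022) prove its optimality over classes of instances in which the data cover the optimal action. For a single decision without such an assumption, Xiao et al. (2021) show that pessimistic, greedy and optimistic indices are all nearly minimax optimal. They reweight the regret to distinguish among them. Our results show that the unweighted minimax criterion already separates these principles when many decisions share the same experts.

We borrow three ideas. The lower bound of Xiao et al. (2021) is a one-round precursor of the crowded case of our planting lemma. Earning a testing budget from past discoveries is the idea of $\alpha$-investing (Foster & Stine, 2008). Using binary search to separate known from unknown sequences goes back to Ben-David et al. (1997).

## 2. An Arbitrary Crowd of Experts

### 2.1. Stochastic Sleeping Experts

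Let $K,T\ge2$. A *schedule* $S=(S_1,\dots,S_T)$ is a fixed sequence of nonempty subsets of $[K]$. We assume that some $S_t$ has at least two elements, since otherwise every policy has zero regret.

Reward vectors $X_t\in[0,1]^K$ are drawn i.i.d. from a distribution $\nu$ with means $\mu_1,\dots,\mu_K$. Their coordinates may be dependent. At round $t$ the learner sees $S_t$, selects $I_t\in S_t$, and observes $X_{i,t}$ for all $i\in S_t$. The learner knows $K$ and $T$.

We write $n_{i,t}$ for the number of observations of expert $i$ before round $t$. The letters $c,C$ denote positive absolute constants, whose values may change.

### 2.2. The Staircase Number

Given a labelling $\lambda:[K]\to\{0,\dots,L\}$, the *leaders* of a round are the awake experts with the highest label. Round $t$ is *$n$-hard* for $\lambda$ if:

- every leader $i$ has $n_{i,t}\le n$; and
- at least two awake experts have a label within one of the highest.

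Let $H(L,n)$ be the largest number of $n$-hard rounds over all such labellings. The *staircase number* of $S$ is

$$\Gamma(S):=\max_{L\in\mathbb N}\frac{H(L,L^2)}{L}.$$

The labels represent steps of height $1/L$, and about $L^2$ observations are needed to tell adjacent steps apart.

### 2.3. Learning Goal

Let $\mu_t^\star:=\max_{i\in S_t}\mu_i$ and $\Delta_t:=\mu^\star_t-\mu_{I_t}$. Sorting by means is an optimal ordering, so the expected ordering regret is $\mathbb E\sum_t\Delta_t$. Define

$$R(\pi,S):=\sup_\nu\mathbb E\sum_{t=1}^T\Delta_t,\qquad V(S):=\inf_\pi R(\pi,S),\qquad \rho(K,T):=\inf_\pi\max_S\frac{R(\pi,S)}{V(S)}.$$

In $V(S)$ the policy may be tailored to $S$. In $\rho(K,T)$, the *price of not knowing the schedule*, one policy must serve all schedules.

### 2.4. Existing Results

The pessimistic policy $\pi_{LCB}$ selects an awake expert maximizing

$$\widehat\mu_{i,t}-\sqrt{6\ln(KT)/n_{i,t}},$$

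where $\widehat\mu_{i,t}$ is the empirical mean and unobserved experts have index $-\infty$. Up to the argument of the logarithm, this is Algorithm 1 of Lunghi et al. (2026). They prove that it is nearly minimax optimal for $S_t=[t]$. Our proofs use only standard facts, chiefly the inequalities of Hoeffding and Pinsker.

## 3. The Regret of Every Schedule

### 3.1. A Lower Bound on the Regret

**Theorem 3.1** (Lower Bound for Every Schedule). *For every schedule $S$,*

$$V(S)\ge \frac{c\,\Gamma(S)}{\ln\ln(4K)}.$$

*Proof Sketch.* Place the means on the steps of an optimal labelling, and then lower most experts at random. In a hard round with few leaders, the learner cannot tell whether a leader has fallen below its competitor. With many leaders, some leader keeps its mean, but the learner cannot find it. Only $\mathcal O(\ln\ln(4K))$ sampling rates are needed to cover all numbers of leaders. Appendix A contains the full proof. $\square$

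### 3.2. Pessimism Matches the Lower Bound

**Theorem 3.2** (Upper Bound for Every Schedule). *For every schedule $S$,*

$$V(S)\le R(\pi_{LCB},S)\le C\sqrt{\ln(KT)}\,\ln T\cdot\min\{V(S),\Gamma(S)\}.$$

*Proof Sketch.* If pessimism loses $\Delta$ in a round, then *every* nearly optimal awake expert has few observations. Moreover, the selected expert is a competitor at distance $\Delta$. Rounding the means to a randomly shifted grid therefore makes such a round hard with constant probability. Appendix A contains the full proof. $\square$

*Remark 3.3* (The penalty is needed). Consider the index $\widehat\mu_{i,t}-\beta/\sqrt{n_{i,t}}$ with $\beta\le\frac18\sqrt{\log_2T}$. This includes greedy and optimistic policies. On the ACE schedule, let expert 1 pay $1/2$ and let the others be Bernoulli$(1/4)$. Put $n=\lfloor4\max\{\beta,0\}^2\rfloor+1$. At each round $t\ge n+2$, the expert with $n$ observations has shown only ones with probability $4^{-n}\ge T^{-1/8}/4$, and it then beats expert 1. The regret is $\Omega(T^{7/8})$, while $V(S)=\widetilde{\mathcal O}(T^{2/3})$.

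### 3.3. New Rates

The two theorems reduce the computation of minimax rates to counting.

**Corollary 3.4.** *For every schedule, $V(S)=\widetilde\Theta(\Gamma(S))$, where $\widetilde\Theta$ hides powers of $\log(KT)$. The following values hold.*

*(a) Arbitrary arrivals. Suppose $S_1\subseteq\dots\subseteq S_T$ and $|S_1|\ge2$. Let $\mathrm{cov}(L)$ be the largest number of rounds covered by at most $L$ windows $\{t,\dots,t+L^2\}$, each starting at a round in which an expert arrives. Then $\Gamma(S)=\Theta(\max_L\mathrm{cov}(L)/L)$.*

*(b) Finite lifetimes. Suppose $S_t=\{i\in[T]:t-W<i\le t\}$, with $2\le W\le T$. Then $\Gamma(S)=\Theta(T/W^{1/3})$.*

The ACE rate is the case $W=T$.

## 4. The Price of Not Knowing the Schedule

### 4.1. A Logarithmic Price Is Unavoidable

**Proposition 4.1** (Lower Bound on the Price). *For all sufficiently large $T$ and all $T\le K\le\exp(T^{2/5})$,*

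$$\rho(K,T)\ge c\left(\frac{\ln T}{\sqrt{\ln\ln T}}+\sqrt{\ln K}\right).$$

*Proof Sketch.* For the first term, the schedule performs a binary search for the mean of one expert. An uninformed learner loses a constant at each step, while an informed one follows the search path by default. For the second term, each batch of newcomers contains one expert who will leave. An informed learner can exempt that expert from pessimism, but an uninformed one cannot identify it. Appendix B.1 contains the full proof. $\square$

### 4.2. An Almost Matching Policy

#### 4.2.1. Why Change the Penalty?

The policy $\pi_{LCB}$ can distrust the same good expert at $\log T$ different accuracies, and it loses a factor $\sqrt{\log(KT)}$ each time. For $K=T$ this gives a ratio of $\Omega((\ln T)^{3/2}/\sqrt{\ln\ln T})$, as we verify in Appendix B.1.

Our policy lowers the penalty of experts that were passed over and later proved good. It limits how often they can use this discount, which limits the cost of trusting them wrongly.

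#### 4.2.2. The Construction

Let $b:=\lceil4\sqrt{\ln(KT)}\rceil\ge5$. Expert $i$, awake or not, is in *phase* $h\ge0$ at round $t$ if $4^h\le n_{i,t}+1<4^{h+1}$. Its *width* is then $s_{i,t}:=2^{-h}$, so

$$n_{i,t}\,s_{i,t}^2<4\qquad\text{and}\qquad s_{i,t}\ge T^{-1/2}.\tag{1}$$

Set $\widehat\mu_i^0:=0$. For $h\ge1$, let $\widehat\mu_i^h$ be the average of the $3\cdot4^{h-1}$ rewards of $i$ observed in phase $h-1$. For an expert in phase $h$, define a nondecreasing lower bound

$$\ell_{i,t}:=\max\Big\{0,\ \max_{h'\le h}\big(\widehat\mu_i^{h'}-b2^{-h'}\big)\Big\},\qquad\text{and let}\qquad f_t:=\max_{i\in S_t}\ell_{i,t}.$$

The *credit* of $i$ at round $t$ is

$$Q_{i,t}:=\sum_{\tau<t:\ i\in S_\tau\setminus\{I_\tau\}}\ \int_{f_\tau}^1\frac{\mathbb 1\{\ell_{i,t}\ge\theta\}}{|\{j\in S_\tau:\ell_{j,t}\ge\theta\}|}\,d\theta,$$

with $0/0=0$. Let $Q_i^h$ be the credit of $i$ at the first round of its phase $h-1$, and let $Q_i^0:=0$. The delay makes $Q_i^h$ independent of $\widehat\mu_i^h$.

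---

**Algorithm 1** Pessimism With Credit ($\pi_{\rm cr}$)

At each round $t$, with ties broken by index:

1. Each expert $i$ that enters a phase $h$ discards its tokens. For each *level* $z\in[b]$, it receives $\lfloor b^{-10}e^{z^2/4}\,2^hQ_i^h\rfloor$ tokens of *value* $\widehat\mu_i^h-z2^{-h}$ and *weight* $2^{-h}$.
2. Each awake expert $i$ *bids* the maximum of $\ell_{i,t}$ and the values of its tokens.
3. Select the highest bidder $I_t$. If $|S_t|\ge2$, let $I'_t$ be the runner-up and let $y_t$ be its bid.
4. Call the round *contested* if $|S_t|\ge2$ and $y_t>\ell_{I_t,t}$. In that case, each $i\in\{I_t,I'_t\}$ whose bid exceeds $\ell_{i,t}$ *spends* one token of that value.
5. Observe the rewards of the awake experts.

---

The integrands are step functions, so the policy runs in time polynomial in $K$ and $T$.

#### 4.2.3. Regret Guarantees

**Theorem 4.2** (Upper Bound on the Price). *For all $K,T\ge2$ and every schedule $S$,*

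$$R(\pi_{\rm cr},S)\le C\big(\ln T+\sqrt{\ln K}\big)\,(\ln\ln(KT))^3\cdot V(S).$$

*Proof Sketch.* Group the rounds by the scale of their regret. An expert *surges* at a scale if it is passed over far more there than at all coarser scales together. Experts that do not surge have enough credit, so rounds with enough such experts cost about $V(S)$ per scale. In the remaining rounds, we assign each expert to the last scale at which it surges. One application of the planting lemma then handles all scales together, so the factor $b$ is paid only once. Appendix B.2 contains the full proof. $\square$

**Corollary 4.3.** *As $T\to\infty$, uniformly over $T\le K\le\exp(T^{2/5})$,*

$$\rho(K,T)=\big(\ln T+\sqrt{\ln K}\big)^{1+o(1)}.$$

*Remark 4.4* (Other observation patterns). The proofs of Theorems 3.1, 3.2 and 4.2 use the feedback only through the counts $n_{i,t}$. They remain valid if round $t$ reveals the rewards of any set of experts fixed in advance. In particular, they cover offline data followed by a sequence of choices from arbitrary menus.

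## 5. Open Problem: Constant-Factor Bounds

Our bounds on $\rho(K,T)$ differ by a power of $\log\log K$, and $\Gamma$ determines $V$ only up to logarithmic factors. The binary search schedule shows that contributions from different scales can neither simply be added nor simply be charged to a pessimistic learner. This leaves the following question.

*Is there a combinatorial parameter that determines $V(S)$ up to an absolute constant?*

## A. Omitted Proofs for Section 3

Fix $S$, and write $V=V(S)$ and $\Gamma=\Gamma(S)$. We use $b$ and $s_{i,t}$ from Section 4.2.2.

Let $M_0=1$, $M_1=256$, and $M_{a+1}=M_a^2$ for $a\ge1$. A nonempty set of experts has *class* $a$ if its size lies in $[M_a,M_{a+1})$. The number $J$ of possible classes satisfies $J\le C\ln\ln(4K)\le C\ln b$.

**Lemma A.1** (Planting). *Fix $m\ge64$, $\beta\ge1$, $v\in[-1,1]^K$ and $d\in[0,2]^K$. Call $i$ hidden at round $t$ if $n_{i,t}d_i^2\le\beta^2\ln m$. For each $t$ in a set of rounds $\mathcal T$, fix $\theta_t\in\mathbb R$ and $\delta_t>0$, and let*

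$$Z_t=\{i\in S_t:v_i>\theta_t\},\qquad Z_t^+=\{i\in S_t:v_i\ge\theta_t+\delta_t\}.$$

*Suppose that for every $t\in\mathcal T$ we have $v_i-d_i\le\theta_t$ for all $i\in Z_t$, and that one of the following holds.*

- *(Crowded) $|Z_t^+|\ge m$, $|Z_t|\le m^3$, and at most $m/4$ members of $Z_t$ are not hidden.*
- *(Sparse) $|Z_t|\le m=256$, and there are a hidden $j\in Z_t^+$ and a competitor $j'\in S_t\setminus Z_t$ with $v_{j'}\ge v_j-d_j+\delta_t$.*

*Then $V\ge\frac c\beta\sum_{t\in\mathcal T}\delta_t$.*

*Proof.* Independently *keep* each expert with probability $1/m$, and otherwise *drop* it. Set $w_i=v_i$ if $i$ is kept and $w_i=v_i-d_i$ if it is dropped. Give the experts independent Bernoulli rewards with means $\frac12+\frac{w_i}{32\beta}\in[\frac14,\frac34]$. It suffices to show that, at each $t\in\mathcal T$, every policy satisfies $\max_{i\in S_t}w_i-w_{I_t}\ge\delta_t$ with probability at least $c$.

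Let $\Lambda_i$ be the likelihood ratio, kept versus dropped, of the observations of $i$ before $t$. Put $\epsilon=d_i/(32\beta)$. Given that $i$ is kept, $\ln\Lambda_i$ is a sum of $n_{i,t}$ independent terms in $[-4\epsilon,4\epsilon]$. Each has mean at most $6\epsilon^2$, because $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. If $i$ is hidden, then $n_{i,t}\epsilon^2\le(\ln m)/1024$, and Hoeffding's inequality gives

$$\mathbb P(\Lambda_i>\sqrt m\mid i\text{ kept})\le\exp\left(-\frac{2(0.4\ln m)^2}{(\ln m)/16}\right)\le m^{-3}.$$

*Crowded case.* Different experts are independent, so a change of measure gives

$$\mathbb P(I_t=i,\ i\text{ kept},\ \Lambda_i\le\sqrt m)\le\frac{\sqrt m}{m-1}\,\mathbb P(I_t=i,\ i\text{ dropped}).$$

Treat separately the members of $Z_t$ that are not hidden, the hidden ones with $\Lambda_i\le\sqrt m$, and the other hidden ones. This yields

$$\mathbb P(I_t\text{ is a kept member of }Z_t)\le\frac14+\frac{\sqrt m}{m-1}+\frac1m<0.4.$$

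Outside this event, $w_{I_t}\le\theta_t$. Some member of $Z_t^+$ is kept with probability at least $1-1/e>0.6$. The required probability is therefore at least $0.2$.

*Sparse case.* With probability at least $1/(256e)$, the competitor $j'$ is kept and all of $Z_t\setminus\{j\}$ is dropped. Condition on any outcome of this kind for the keep-or-drop decisions other than that of $j$. The largest $w_i$ over $S_t\setminus\{j\}$ then lies in $[v_j-d_j+\delta_t,\theta_t]$. Hence the policy loses $\delta_t$ if it selects $j$ when $j$ is dropped, or fails to select $j$ when $j$ is kept.

By Pinsker's inequality, the two laws of the history are within total variation $\sqrt{6\ln(256)/2048}<1/2$. One of the two errors thus occurs with conditional probability at least $1/512$. $\square$

As a first application, take one round with $|S_t|\ge2$ and some $j\in S_t$. Use the sparse case with $v_j=1$, all other $v_i=0$, $d\equiv2$, $\theta_t=0$, $\delta_t=1$ and $\beta=2\sqrt T$. This gives

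$$V\ge c/\sqrt T.\tag{2}$$

**Lemma A.2.** *For all $L\in\mathbb N$ and $\beta\ge1$, we have $H(L,\beta^2L^2)\le CL(\beta+J)V$.*

*Proof.* Take an optimal labelling, and lower each label by one independently with probability $1/2$. In a hard round, fix a leader and a second awake expert whose label is within one of the leader's. With probability $1/4$, the first keeps its label and the second ends exactly one below it. The new leaders are then among the old ones.

So some labelling $\lambda$ with values in $\{-1,\dots,L\}$ has at least $H(L,\beta^2L^2)/4$ rounds in which all leaders have $n_{i,t}\le\beta^2L^2$ and some awake expert is exactly one label below them.

Partition these rounds by the class $a$ of their set of leaders. For each class, apply Lemma A.1 with

$$v=\lambda/L,\qquad d\equiv2/L,\qquad\delta_t=1/L,\qquad\theta_t=\max_{i\in S_t}v_i-1/L,\qquad m=\max\{256,M_a\},$$

and with $\beta_a=\max\{1,2\beta/\sqrt{\ln m}\}$ in place of $\beta$. Both $Z_t$ and $Z_t^+$ equal the set of leaders, and all leaders are hidden. The rounds are sparse if $a=0$ and crowded otherwise. Class $a$ therefore has at most $CL\beta_aV$ rounds. Since $\ln M_a$ grows geometrically, $\sum_a\beta_a\le J+C\beta$. $\square$

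**Proof of Theorem 3.1.** Take $\beta=1$ in Lemma A.2. $\square$

For a mean vector $\mu$, define the deterministic quantities

$$\omega_t:=\min\Big\{1,\ \min_{j\in S_t}\big(\mu_t^\star-\mu_j+2bs_{j,t}\big)\Big\}.$$

Call round $t$ *open* if at least two awake experts have mean at least $\mu_t^\star-2\omega_t$. Let $U:=\sum_{t\text{ open}}\omega_t$.

**Lemma A.3.** *For every $\mu$, we have $U\le Cb\ln T\cdot\min\{V,\Gamma\}$. In particular, $U\le Cb^3V$.*

*Proof.* By (1), each round satisfies $\frac1{2L}<\omega_t\le\frac1L$ for some power of two $L\le\sqrt T$. Fix $L$ and consider the corresponding open rounds. In such a round, an awake expert with $\mu_t^\star-\mu_j\le\frac1{4L}$ has $2bs_{j,t}>\frac1{4L}$. By (1), it has $n_{j,t}\le256b^2L^2$.

Draw $u$ uniformly from $[0,1)$ and set $\lambda_i=\lfloor L\mu_i/2+u\rfloor\in\{0,\dots,L\}$. Since the round is open, two awake experts have a label within one of the highest. With probability $1/8$, the fractional part of $L\mu_t^\star/2+u$ is at most $1/8$. All leaders then have means within $\frac1{4L}$ of $\mu_t^\star$, so the round is $256b^2L^2$-hard.

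There are thus at most $8H(L,256b^2L^2)$ such rounds. By Lemma A.2, this number is at most $CbLV$. It is also at most $8H(16bL,(16bL)^2)\le128bL\Gamma$. Multiply by $1/L$ and sum over $L$. $\square$

**Proof of Theorem 3.2.** By Hoeffding's inequality, with probability at least $1-2(KT)^{-11}$, all observed experts satisfy at all rounds

$$|\widehat\mu_{i,t}-\mu_i|\le\sqrt{6\ln(KT)/n_{i,t}}\le bs_{i,t}.\tag{3}$$

On this event, $\mu_{I_t}\ge\mu_j-2bs_{j,t}$ for every observed $j\in S_t$. The same inequality is trivial for unobserved $j$. Hence $\Delta_t\le\omega_t$, and every round with $\Delta_t>0$ is open.

The expected regret is therefore at most $U+2T(KT)^{-11}$. Lemma A.3 bounds the first term. The second is absorbed by (2) and by $\Gamma\ge1/\lceil\sqrt T\rceil$, which follows from a constant labelling. $\square$

**Proof of Corollary 3.4.** The first claim combines Theorems 3.1 and 3.2. Below, hard means $L^2$-hard.

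(a) In a hard round with highest label $l$, the earliest expert with label $l$ is a leader. The round therefore lies in the window starting at that expert's arrival. There are $L+1$ labels, so $H(L,L^2)\le2\,\mathrm{cov}(L)$.

Conversely, take at most $L$ windows with distinct starts, in increasing order. Give label $l$ to one expert arriving at the $l$-th start, and label $0$ to everyone else. Every covered round is hard, so $H(L,L^2)\ge\mathrm{cov}(L)$.

(b) Fix a label $l$ and a block of $W$ consecutive rounds. Let $t$ be the first hard round of the block with highest label $l$, and let $i\in[t-L^2,t]$ be one of its leaders. At rounds strictly between $t+L^2$ and $t+W-L^2$, expert $i$ is awake and has more than $L^2$ observations. So the block has at most $2L^2+1$ hard rounds with highest label $l$. It follows that $H(L,L^2)\le\min\{T,12TL^3/W\}$, and hence $\Gamma\le CT/W^{1/3}$.

Conversely, let $L=\lfloor(W/2)^{1/3}\rfloor$ and split the experts into consecutive groups of $2W$. In each group, give the first $(L+1)L^2\le W$ experts the labels $0,\dots,L$ in runs of length $L^2$, and give the rest label $0$. Every round whose newcomer has a positive label is hard, and there are $\Omega(T)$ such rounds. $\square$

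## B. Omitted Proofs for Section 4

### B.1. Proof of Proposition 4.1

We construct two distributions over pairs $(S,\nu)$. For each, we bound the average regret of every policy from below, and we bound $V(S)$ from above for every $S$ in the support. The ratio of the two bounds is a lower bound on $\rho$. Unused final rounds are filled with singletons.

**Binary search.** Let $q=\lfloor(\log_2T)/6\rfloor$, and draw $x$ uniformly from $[0,1)$. There are $2^q$ *reference* experts $1,\dots,2^q$ and one further expert $\star$. First, each reference expert is awake alone for $16^q$ rounds. Then come stages $k=1,\dots,q$:

- Expert $\star$ is awake alone until it has $4^k$ observations.
- The set $\{\star,1,\dots,g_k\}$ is awake for $2^k$ rounds, where $g_k2^{-q}$ is the midpoint of the dyadic interval of length $2^{1-k}$ containing $x$.

This takes at most $64^q\le T$ rounds. Rewards are independent Bernoulli variables, with mean $\frac12+\frac{x}{32}$ for $\star$ and mean $\frac12+\frac{g2^{-q}}{32}$ for expert $g$.

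*Every policy has average regret $\Omega(q)$.* Condition on the interval of stage $k$, which determines the schedule through that stage. Pair each $x$ with its reflection in the midpoint. At any round of the stage, the two laws of the history have KL divergence at most

$$2\cdot4^k\cdot6\,(2^{1-k}/32)^2<1/2.$$

By Pinsker's inequality, the decision whether to select $\star$ is wrong with probability at least $1/4$, averaged over the pair. With probability $1/2$, the distance from $x$ to the midpoint is at least $2^{-k-1}$, and an error then costs $\Omega(2^{-k})$. Each stage therefore costs $\Omega(1)$.

*Every such schedule has $V(S)=\mathcal O(\sqrt{\ln q})$.* Fix $x$, and now let $\nu$ be arbitrary. Call stage $k$ *low* if $g_k2^{-q}\le x$, and *high* otherwise. Put $\bar\mu_k=\max_{g\le g_k}\mu_g$. Let $G_k=\bar\mu_k-\mu_\star$ in low stages and $G_k=\mu_\star-\bar\mu_k$ in high stages. The index $g_k$ increases along low stages and decreases along high ones. Hence $G_k$ is nondecreasing along each of the two subsequences.

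Estimate each reference expert from its first $16^q$ rewards, and in stage $k$ estimate $\star$ from its first $4^k$ rewards. The two candidates are $\star$ and the awake reference expert with the best estimate. The default is $\star$ in low stages and the reference candidate in high stages. Select the other candidate only if its estimate is larger by more than $2w_k$, where $w_k=2^{-k}\sqrt{\ln q}$.

Let $\eta$ be the largest estimation error of a reference expert. Let $\varepsilon_k$ be the maximum of $\eta$ and the error for $\star$ in stage $k$. Variance bounds and Hoeffding's inequality give

$$\mathbb E\eta^2\le8^{-q},\qquad\mathbb E\varepsilon_k^2\le4^{-k},\qquad\mathbb P(\varepsilon_k>w_k)\le2q^{-2}+2^{-q}.$$

If $\varepsilon_k>w_k$, a round costs at most $2w_k+2\varepsilon_k\le4\varepsilon_k$. By Cauchy–Schwarz, this case contributes $\mathcal O(1/q)$ per stage in expectation.

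Otherwise, a round costs at most $2\eta+G_k\mathbb 1\{0<G_k\le4w_k\}$. The first term contributes $\mathcal O(1)$ in expectation over all rounds. If $k'$ is the last low stage with $G_{k'}\le4w_{k'}$, monotonicity bounds the total of the second term over low stages by

$$\sum_{k\le k'}2^k\cdot4w_{k'}\le8\sqrt{\ln q}.$$

The same holds for high stages. Thus $\rho\ge cq/\sqrt{\ln q}$. This proves the proposition when $K<T^2$.

**A hidden visitor.** Suppose $K\ge T^2$. Let $M=\lfloor K/T\rfloor$ and $n=\lfloor\log_2M\rfloor=\Theta(\ln K)$. Use $\lfloor T/n\rfloor$ epochs of length $n$. At the start of each epoch, $M$ experts arrive. One of them, the *visitor*, is chosen uniformly and independently. It always pays $1$ and leaves when the epoch ends. The others have independent Bernoulli$(1/2)$ rewards and stay.

*Every policy has average regret $\Omega(T)$.* Condition on the earlier epochs. After $r<n$ rounds of an epoch, the law of the history given the visitor has density at most $2^r$ relative to the law in which all newcomers are fair coins. The visitor is therefore selected next with probability at most $2^r/M\le1/2$.

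*Every such schedule has $V(S)=\mathcal O(T/\sqrt n)$.* Let $\nu$ be arbitrary. Among awake non-visitors, let $p_t$ be the largest mean, and let $\underline p_t$ be the positive part of the largest $\pi_{LCB}$ index. Select the visitor if its empirical mean, initially $0$, is at least $\underline p_t$. Otherwise select the non-visitor with the largest index.

On the event (3), a round costs at most $p_t-\underline p_t$ plus twice the estimation error of the visitor. These errors sum to $\mathcal O(T/\sqrt n)$ in expectation.

Non-visitors stay throughout the epochs, so $\underline p_{t+r}\ge p_t-2\sqrt{6\ln(KT)/r}$. Charging round $t$ to round $t+r$, as in Lunghi et al. (2026), gives

$$\sum_t(p_t-\underline p_t)\le r+2T\sqrt{6\ln(KT)/r}.$$

For $r=\lceil T^{4/5}\rceil$, this is $\mathcal O(T^{4/5})=\mathcal O(T/\sqrt n)$, because $\ln K\le T^{2/5}$. Hence $\rho\ge c\sqrt{\ln K}$. $\square$

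**The ratio of $\pi_{LCB}$.** We verify the claim of Section 4.2.1. Take $K=T$ and a binary search schedule whose stages are all low. Let $\star$ pay $1$, let $g_k$ pay $\max\{0,1-2^{-k}\sqrt{\ln(KT)}\}$, and let all other experts pay $0$.

In stage $k$, the penalty of $\star$ is at least $2^{-k}\sqrt{3\ln(KT)}$, while that of $g_k$ is at most $4^{-q}\sqrt{6\ln(KT)}$. So $g_k$ beats $\star$ in every stage with $2^k\ge\sqrt{\ln(KT)}$. Each of these $\Omega(q)$ stages costs at least $\sqrt{\ln(KT)}$, whereas $V(S)=\mathcal O(\sqrt{\ln q})$.

### B.2. Proof of Theorem 4.2

Fix $S$ and $\nu$. For $z\ge1$, each tail satisfies

$$\mathbb P\big(\pm(\widehat\mu_i^h-\mu_i)>z2^{-h}\big)\le e^{-z^2}.\tag{4}$$

This is Hoeffding's inequality for $h\ge1$, and it is trivial for $h=0$. Let $\mathcal E$ be the event that $|\widehat\mu_i^h-\mu_i|\le b2^{-h}$ for all experts and all phases that they enter. Then $\mathbb P(\mathcal E^c)\le T^{-10}$, so by (2) the complement contributes $\mathcal O(V)$ to the regret. On $\mathcal E$,

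$$\mu_i-2bs_{i,t}\le\ell_{i,t}\le\mu_i\qquad\text{and}\qquad\mu_t^\star-f_t\le\omega_t.\tag{5}$$

#### Step 1: The Cost of the Tokens

A token of expert $i$ with weight $s$ is *unsafe* if its value exceeds $\mu_i-s$, and *safe* otherwise. Define:

- $F$, the total weight of unsafe tokens issued;
- $u_t$, the weight of unsafe tokens spent at round $t$, so that $\sum_tu_t\le F$;
- $P_i$, the total weight of tokens spent by $i$, and $P=\sum_iP_i$.

**Lemma B.1.** *We have $\mathbb EF\le Cb^{-3}V$ and $\mathbb E[P\mathbb 1_{\mathcal E}]\le Cb^3V$.*

*Proof.* Work first on $\mathcal E$. A token of weight $s$ has value at most $\mu_i+bs$. Lower bounds and values of safe tokens are at most $\mu_i$. Therefore, whenever $|S_t|\ge2$,

$$\mu_{I_t}\ge y_t-bu_t,\tag{6}$$

and in contested rounds the same holds for $I_t'$.

Call $t$ *active* if it is contested, or if some $j\in S_t\setminus\{I_t\}$ has $\mu_j>f_t$. In a contested round $y_t\ge f_t$, so both $I_t$ and $I_t'$ have mean at least $\mu_t^\star-\omega_t-bu_t$. In an uncontested active round $f_t=\ell_{I_t,t}$, so both $I_t$ and $j$ have mean at least $\mu_t^\star-\omega_t$. Every active round is thus open or satisfies $\omega_t\le bu_t$. Hence

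$$A:=\sum_{t\text{ active}}\omega_t\le U+bF.$$

If $i$ spends a safe token of weight $s$ at round $t$, then $\mu_i-s\ge y_t\ge f_t$, so $s\le\omega_t$. This gives $P\le F+2A$.

Next we bound the credit. Fix $h$, $\tau$ and $\theta>f_\tau$. Order the experts $i$ for which $(\tau,\theta)$ contributes to $Q_i^h$ by the round at which $Q_i^h$ is recorded. Lower bounds never decrease, so the denominator for the $r$-th expert is at least $r$. The integrands therefore sum to at most $1+\ln K\le b^2$.

There are at most $b^2$ phases, so $\sum_{i,h}Q_i^h\le b^4T$ on every outcome. On $\mathcal E$, a contribution requires that $\tau$ be active and that $\theta\le\mu_\tau^\star\le f_\tau+\omega_\tau$. In that case $\sum_{i,h}Q_i^h\le b^4A$.

Since $Q_i^h$ is independent of $\widehat\mu_i^h$, (4) shows that the tokens of level $z$ are unsafe with conditional probability at most $e^{-(z-1)^2}$. Using $\sum_{z\ge1}e^{z^2/4-(z-1)^2}\le3$, we get

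$$\mathbb EF\le3b^{-10}\,\mathbb E\sum_{i,h}Q_i^h\le3b^{-6}\big(U+b\,\mathbb EF+T^{-9}\big).$$

As $F$ is bounded and $3b^{-5}\le1/2$, this gives $\mathbb EF\le6b^{-6}(U+T^{-9})$. Both claims now follow from Lemma A.3 and (2). $\square$

#### Step 2: Rounds of Small Total Cost

From now on we work on $\mathcal E$. Discard the rounds with $\Delta_t\le T^{-2}$ or $\Delta_t\le4bu_t$. Their expected cost is $\mathcal O(V)$, by (2) and Lemma B.1.

In any other round, (6) and $f_t\le\max\{y_t,\ell_{I_t,t}\}$ give

$$\max\{y_t,f_t\}\le\mu_t^\star-\tfrac34\Delta_t.\tag{7}$$

By (5), $\Delta_t\le\frac43\omega_t$, so the round is open. Also, every awake $j$ with $\mu_j\ge\mu_t^\star-\Delta_t/2$ satisfies

$$j\ne I_t,\qquad\text{the bid of }j\text{ is at most }\mu_j-\Delta_t/4,\qquad s_{j,t}\ge\Delta_t/(8b).\tag{8}$$

The last inequality follows from the second and (5).

Rank the awake experts by their means, breaking ties by index. Call a round *misleading* if, for some $r$, the expert $j$ of rank $r$ has a current estimate $\widehat\mu_j^h<\mu_j-s_{j,t}\sqrt{\ln(r^2b^4)}$. By (4), this has probability at most $2b^{-4}$. The set of open rounds and the numbers $\omega_t$ are deterministic. So the remaining misleading rounds cost at most $\frac83b^{-4}U=\mathcal O(V)$ in expectation. Discard them too.

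The rest of the argument bounds the remaining regret for each fixed outcome. Lemma A.1 bounds the constant $V$ for every choice of its parameters, so these parameters may depend on the outcome.

#### Step 3: Grouping the Rounds

For a remaining round, put $\delta_t=\Delta_t/(6J)$. Consider the $J+1$ nested sets $\{j\in S_t:\mu_j\ge\mu_t^\star-3r\delta_t\}$, for $r=0,\dots,J$. Two consecutive ones have the same class. Hence there is $x_t\le\mu_t^\star$, with $x_t-3\delta_t\ge\mu_t^\star-\Delta_t/2$, such that the four sets

$$Y_t^r:=\{j\in S_t:\mu_j\ge x_t-r\delta_t\},\qquad r=0,1,2,3,$$

have a common class $a_t$. All their members satisfy (8).

Define the *scale* $k_t$ by $2^{-k_t-1}<\Delta_t\le2^{-k_t}$. There are at most $1+2\log_2T\le b^2$ scales. Let $D=\lceil\log_2(12Jb)\rceil$, and group the rounds by the pair $(a_t,\ k_t\bmod D)$.

Fix a group $\mathcal G$, with class $a$ and total regret $R_{\mathcal G}$. Set

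$$M=M_{a+1},\qquad z=\Big\lceil2\sqrt{\ln(48JM^2b^{15})}\Big\rceil,$$

and define

$$\Phi_{j,k}:=\sum_{t\in\mathcal G:\ k_t=k,\ j\in Y_t^2}\Delta_t,\qquad\Phi_{j,<k}:=\sum_{k'<k}\Phi_{j,k'}.$$

Expert $j$ *surges* at scale $k$ if $\Phi_{j,k}>2M\Phi_{j,<k}$. Otherwise it is *settled* at $k$. Let $k(j)$ be the largest scale at which $j$ surges, or $0$ if there is none. These definitions stay fixed when we remove further rounds.

#### Step 4: Two More Removals

First, remove each $t\in\mathcal G$ such that some $j\in Y_t^2$ has $k(j)>k_t$. Since $|Y_t^2|<M$, these rounds cost at most

$$\sum_j\Phi_{j,<k(j)}\le\frac1{2M}\sum_{j,k}\Phi_{j,k}\le\frac{R_{\mathcal G}}2.\tag{9}$$

Second, remove each $t\in\mathcal G$ such that some $j\in Y_t^2$ is settled at $k_t$ and has $8zs_{j,t}<\Delta_t$.

**Lemma B.2.** *The rounds of the second removal cost at most $b^{-3}P$.*

*Proof.* Fix such a pair $t,j$, and write $k=k_t$ and $s=s_{j,t}=2^{-h}$. By (8), $z<b$. The rank of $j$ is below $M$ and the round is not misleading, so $\widehat\mu_j^h\ge\mu_j-zs$. The phase-$h$ tokens of $j$ at level $z$ thus have value at least $\mu_j-2zs>\mu_j-\Delta_t/4$. By (8), all of them have been spent. We now bound their total weight from below.

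Take any $\tau\in\mathcal G$ with $k_\tau<k$ and $j\in Y_\tau^2$. Then $k_\tau\le k-D$. Since $s<2^{-k}/8$,

$$\Delta_\tau>2^{D+2}s\ge48Jbs.$$

By (8), $s_{j,\tau}>6s$. So $\tau$ precedes the first round $t'$ of phase $h-1$ of $j$, at which $Q_j^h$ is recorded. By (5) and $\delta_\tau>8bs$,

$$\ell_{j,t'}\ge\mu_j-4bs\ge x_\tau-\tfrac52\delta_\tau.$$

Every $\theta\in[x_\tau-3\delta_\tau,\,x_\tau-\frac52\delta_\tau]$ exceeds $f_\tau$, by (7). For such $\theta$, the denominator in the credit is at most $|Y_\tau^3|<M$. Since $j\ne I_\tau$, round $\tau$ contributes at least $\delta_\tau/(2M)$ to $Q_j^h$. Summing over $\tau$ and using that $j$ is settled,

$$Q_j^h\ge\frac{\Phi_{j,<k}}{12JM}\ge\frac{\Phi_{j,k}}{24JM^2}.$$

By the choice of $z$, expert $j$ received at least $\lfloor2b^5\Phi_{j,k}/s\rfloor$ tokens of level $z$. As $\Phi_{j,k}\ge\Delta_t>s$, their total weight is at least $b^5\Phi_{j,k}$. Hence $\Phi_{j,k}\le b^{-5}P_j$.

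The rounds removed because of the pair $(j,k)$ cost at most $\Phi_{j,k}$. Summing over $j$ and over at most $b^2$ scales proves the lemma. $\square$

In each surviving round, every $j\in Y_t^2$ has $k(j)\le k_t$. Note that $2\Delta_t\le2^{1-k_t}<4\Delta_t$. By (1), (8) and the second removal, every $j\in Y_t^2$ satisfies

$$n_{j,t}\,(2^{1-k_t})^2\le\begin{cases}(64z)^2&\text{if }j\text{ is settled at }k_t,\\(64b)^2&\text{if }j\text{ surges at }k_t.\end{cases}\tag{10}$$

#### Step 5: Planting the Surviving Rounds

A surviving round has *type I* if more than $M_a/4$ members of $Y_t^1$ are settled at $k_t$. Otherwise it has *type II*. For $a=0$, type I means that at least one member is settled.

In each application of Lemma A.1 below, every $j\in Z_t$ has $v_j=\mu_j$ and $d_j\ge2\Delta_t$, and $\theta_t\ge\mu_t^\star-\Delta_t/2$. So the condition $v_j-d_j\le\theta_t$ holds. When $a=0$ we take $v=\mu$, and $I_t$ is a valid competitor because

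$$\mu_j-d_j+\delta_t\le\mu_t^\star-\Delta_t=\mu_{I_t}<\theta_t.$$

*Type I, one scale at a time.* Fix $k$, and take $d\equiv2^{1-k}$ and $\theta_t=x_t-2\delta_t$.

- If $a=0$, take $v=\mu$ and $m=256$. Then $Z_t\subseteq Y_t^2$, and $Z_t^+=Y_t^1$ contains a settled expert.
- If $a\ge1$, take $v_j=\mu_j$ for experts settled at $k$, take $v_j=-1$ for the others, and let $m=M_a/4\ge64$. Then $Z_t$ consists of settled members of $Y_t^2$. Moreover, $|Z_t^+|\ge m$ and $|Z_t|<M=16m^2\le m^3$.

In both cases $M\le m^3$, so $z^2\le C\ln m\ln b$. By (10), the settled members of $Y_t^2$ are hidden for $\beta=C\sqrt{\ln b}$. The rounds are sparse in the first case and crowded in the second. Since $\Delta_t=6J\delta_t$, Lemma A.1 bounds the type I regret at scale $k$ by $CJ\sqrt{\ln b}\,V$.

*Type II, all scales at once.* Take

$$v=\mu,\qquad d_j=2^{1-k(j)},\qquad\theta_t=x_t-\delta_t,\qquad m=\max\{256,M_a\},\qquad\beta=64b.$$

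Then $Z_t\subseteq Y_t^1$ and $Z_t^+=Y_t^0$. Every $j\in Z_t$ has $k(j)\le k_t$, so $d_j\ge2\Delta_t$. If $j\in Z_t$ surges at $k_t$, then $k(j)=k_t$, and $j$ is hidden by (10).

If $a=0$, all members of $Z_t$ surge at $k_t$, so the round is sparse. If $a\ge1$, at most $m/4$ of them do not, and $m\le|Z_t^+|\le|Z_t|<m^2$, so the round is crowded. Lemma A.1 bounds the entire type II regret of the group by $CJbV$.

#### Putting Everything Together

Let $N_{\mathcal G}$ be the number of scales occurring in $\mathcal G$. Combining (9), Lemma B.2 and Step 5,

$$\tfrac12R_{\mathcal G}\le b^{-3}P+CJ\big(b+N_{\mathcal G}\sqrt{\ln b}\big)V.$$

There are at most $JD$ groups, and $\sum_{\mathcal G}N_{\mathcal G}\le CJ\ln T$. Sum over the groups, take expectations using Lemma B.1, and add the $\mathcal O(V)$ terms discarded earlier. This gives

$$R(\pi_{\rm cr},S)\le C\big(J^2Db+J^2\sqrt{\ln b}\,\ln T\big)V.$$

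Finally, $J$, $D$ and $\ln b$ are all $\mathcal O(\ln\ln(KT))$, and $b=\mathcal O(\sqrt{\ln K}+\sqrt{\ln T})$. The theorem follows. $\square$
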